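# Byzantine-Resilient Learning on Sparse Erdős–Rényi Networks: Non-Backtracking Medians Attain the Server's Rate Down to the Giant-Component Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A server that takes the median of $m$ scalar reports, $b$ of them Byzantine, has statistical error of order $b/m+m^{-1/2}$. We show that local medians attain this rate without a server on a fixed Erdős–Rényi network of any constant average degree $d>1$. The result extends to growing degrees $d\le m^{1/5}$. The rule is non-backtracking: a node sends each neighbor the median of what it heard from its other neighbors. Byzantine messages are arbitrary, but the Byzantine set must be chosen independently of the network. Its fraction must be below a constant that is positive for every $d>1$ and approaches $1/2$ as $d$ grows. After $O(\log m/\log d)$ rounds, with any prescribed constant confidence, the number of accurate nodes matches the size of the giant component up to $O(b)+o(m)$. The threshold $d=1$ and the order of the number of rounds are optimal. At logarithmic degree, we derive a linearly convergent method for strongly convex sparse M-estimation that pools the data of the whole network, provided the attacker cannot see samples before they are used.

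**Keywords:** Byzantine robustness, decentralized learning, median, non-backtracking message passing, random graphs, sparse M-estimation.

## 1 Introduction

The statistical purpose of decentralized learning is to pool data. A node with $n$ samples should do about as well as if it held all $nm$ samples in the network. Byzantine nodes make this difficult, because almost all of the data reach a node through relays that it cannot check.

[Li, 2024] studies sparse M-estimation in this setting, using the coordinate-wise median among other rules. In its experiments on Erdős–Rényi networks, the nodes come close to the centralized estimator. Its error bounds do not explain this, since they improve with the size of a neighborhood and not with $m$. Its bound for the median also requires neighborhoods whose size is at least of the order of the dimension. This leaves a basic question: can local medians pool the data of the entire network, and how few links do they need?

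We answer this question for sparse Erdős–Rényi networks whose Byzantine nodes are placed independently of the links. Any constant average degree above one is enough, provided that a node does not echo to a neighbor what it has just heard from that neighbor.

**Why local arguments stop short** On a tree, each round of medians multiplies a small imbalance in the data by a factor $\gamma<\sqrt d$. The same round multiplies the number of contributing nodes by $d$. When the tree has become as large as the network, the error is therefore still about $m^{-\log\gamma/\log d}$. This exponent is less than $1/2$, and it tends to zero as $d\downarrow1$. To reach $m^{-1/2}$, the iteration must be followed past this point, while it reuses the same links and the same data.

**Main results** We study the *non-backtracking median* (NBM) algorithm. It uses only comparisons and one coin per node, and it does not need to know $b$.

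(i) Let $1<d_0\le d\le m^{1/5}$, and let $b/m$ be small enough in terms of $d_0$. For arbitrary inputs independent of the network, NBM matches the server's guarantee up to $O(d^{-1/6}(b+\sqrt m))$ ranks. The number of nodes where this holds is the size of the giant component, up to $O(b)+o(m)$ (Theorem 1).

(ii) Any fixed Byzantine fraction below $1/2$ is tolerated once $d$ is a large constant. If $d\to\infty$ in the above range and $b=o(\sqrt m)$, almost all outputs are asymptotically equivalent to the global sample median.

(iii) If $C\log m\le d\le m^{1/5}$ and $b\le m/4$, a proximal method built on NBM converges linearly at every nonfaulty node. Its error is the pooled sparse rate plus Byzantine and skewness terms (Theorem 2). This result assumes strong convexity, gradient moment bounds, and an attacker who does not see unused samples.

**Contributions** The proof has three ingredients.

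- Monotonicity bounds the influence of a single node by the effect of adding a few Byzantine nodes.
- In the analysis we add a *random* number of fictitious Byzantine nodes. The effect of a few more is then a small fraction of the effect of all of them.
- Symmetry bounds that total effect by the estimation error itself. The resulting inequality controls the iteration well after neighborhoods have stopped being trees.

**Organization** Section 2 discusses earlier work. Section 3 gives the algorithm and the main theorem, Section 4 treats sparse M-estimation, and Section 5 concludes. Appendices A and B contain the proofs.

**Notation** We write $\partial j$ for the neighbors of node $j$, excluding $j$, and $z_-=\max(-z,0)$. Logarithms are natural. The letters $c$ and $C$ denote positive constants that may change from line to line.

## 2 Related work

### 2.1 Byzantine-robust centralized learning

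[Yin et al., 2018] analyze median aggregation at a server. They also show that, in one dimension, an error of order $\alpha/\sqrt n+1/\sqrt{nm}$ is unavoidable when a fraction $\alpha$ of the nodes is Byzantine. Sparse versions appear in [Tu et al., 2023] and [Wang et al., 2026]. Our passage from medians to gradients through the Berry–Esseen inequality follows [Yin et al., 2018].

### 2.2 Byzantine-robust decentralized learning

Existing guarantees for local robust rules impose a condition at every nonfaulty node. [Li, 2024] needs a nonfaulty majority in every neighborhood. The trimmed-mean method of [Fang et al., 2022] needs at least $2b+1$ neighbors. [Gaucher et al., 2025] need each node's Byzantine weight to be small relative to the algebraic connectivity of the nonfaulty subgraph.

These results allow any placement of faults that satisfies their conditions, whereas ours requires independent placement. However, their conditions fail at constant $d$ with $b$ proportional to $m$. In that regime a positive fraction of nodes have only Byzantine neighbors. Some nodes must then be given up, as in almost-everywhere agreement [Dwork et al., 1988].

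### 2.3 Median and majority dynamics

Recursive amplification goes back to [Valiant, 1984] and, for medians, to [Rousseeuw & Bassett, 1990]. [Doerr et al., 2011] and [Haeupler et al., 2025] analyze median gossip under attack when every node samples new partners from the whole population in each round. Our links never change.

Thresholding an iterated median gives majority dynamics; see [Damron & Sen, 2020]. [Benjamini et al., 2016] conjectured that ordinary majority dynamics from a random start reaches near-unanimity on Erdős–Rényi graphs whenever $d\to\infty$. After work of [Fountoulakis et al., 2020] and [Chakraborti et al., 2023], [Goel & Sah, 2026] proved this for $d\ge m^{\varepsilon}$ with $\varepsilon$ fixed. [Kanoria & Montanari, 2011] treat trees by a dynamic cavity method. Theorem 1 gives the non-backtracking analogue of the conjecture for $d\le m^{1/5}$, however slowly $d$ grows. It does not settle the conjecture for the ordinary rule.

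Non-backtracking messages are standard in belief propagation, and [Moallemi & Van Roy, 2006] use them for averaging. The tree recursion we use is density evolution [Richardson & Urbanke, 2001]. Our fictitious Byzantine nodes are inspired by the ghost field of [Aizenman & Barsky, 1987] and the random perturbation of [Montanari, 2008].

## 3 Byzantine-robust aggregation on sparse networks

### 3.1 Problem formulation

The network $\mathcal G$ has $m$ nodes, and each pair is linked independently with probability $q=d/m$. It is drawn once. For $d>1$, let $\zeta\in(0,1)$ solve $\zeta=1-e^{-d\zeta}$. With high probability the giant component has $(\zeta+o(1))m$ nodes.

A set $\mathcal B$ of $b=\alpha m$ nodes is Byzantine. Each of the other $h=m-b$ nodes is *nonfaulty* and holds an input $x_j\in\mathbb R$. Rounds are synchronous. A Byzantine node may send different values on different links, or stay silent. It knows the network, all inputs and all coins.

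**Definition 1** (Central interval). An interval $[\ell,r]$ is *$\Delta$-central* if at least $(m+\Delta)/2$ nonfaulty inputs are $\ge\ell$ and at least $(m+\Delta)/2$ are $\le r$.

Under every attack, a server's median of all $m$ reports lies in every interval that is $\Delta$-central for some $\Delta>0$. Conversely, if fewer than $m/2$ nonfaulty inputs are $\ge\ell$, an attack can push that median below $\ell$. Thus $\Delta$ measures the loss relative to a server.

### 3.2 NBM method

A message is a real number or is *empty*. Let $\mathrm{Med}_{+1}$ and $\mathrm{Med}_{-1}$ be the upper and lower medians of the nonempty entries of a list. Both are empty if there is no such entry.

**Algorithm 1** Non-Backtracking Median (NBM)

**Input:** values $x_j$, number of rounds $T$.

1. Each nonfaulty node $j$ draws one fair coin $\omega_j\in\{-1,+1\}$ and sends $u^0_{j\to i}=x_j$ to every $i\in\partial j$.
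2. For $t=1,\dots,T-1$, it sends to every $i\in\partial j$
$$u^t_{j\to i}=\mathrm{Med}_{\omega_j}\big(u^{t-1}_{l\to j}:\ l\in\partial j\setminus\{i\}\big).$$

**Output:** $\mathrm{Med}_{\omega_j}\big(u^{T-1}_{l\to j}:\ l\in\partial j\big)$.

### 3.3 Complexity analysis

Each link carries one number in each direction per round. Removing one entry of a list moves its median by at most one position. Node $j$ therefore computes all its messages in $O(|\partial j|)$ time per round, using linear-time selection.

### 3.4 Convergence analysis

**Assumption 1** (Placement). The set $\mathcal B$ and the inputs are independent of the network and the coins.

**Assumption 2** (Range). $d_0\le d\le m^{1/5}$ and $\alpha\le\alpha_0$.

**Theorem 1** (NBM matches a server). *For every $d_0>1$ there is $\alpha_0\in(0,1/2)$, and for every $\alpha_0\in(0,1/2)$ there is $d_0>1$, such that the following holds with constants $c,C$ depending only on $(d_0,\alpha_0)$. For each $\eta\in(0,1)$ there is $C_1=C_1(d_0,\alpha_0,\eta)$ with this property. Let $m$ be large, let Assumptions 1 and 2 hold, and let*

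$$\Delta=C_1d^{-1/6}(b+\sqrt m),\qquad C_1\frac{\log m}{\log d}\le T\le\log^2m. \tag{1}$$

*Fix a $\Delta$-central interval $I$. With probability at least $1-\eta$, there is a set of at least*

$$\zeta(m-b)-C\big(e^{-cd}\,b+m^{19/20}\big)$$

*nonfaulty nodes that output a value in $I$ under every attack.*

**Remark** (Statistical rate). Suppose that the inputs are i.i.d., with a density that is positive and continuous at its median, and that $b=o(m)$. The endpoints of the shortest $\Delta$-central interval are order statistics within $(b+\Delta)/2+O(1)$ ranks of the middle. Hence $(\zeta-o(1))m$ nodes estimate the population median with error $O_p(\alpha+m^{-1/2})$. If also $d\to\infty$ and $b=o(\sqrt m)$, this interval has length $o_p(m^{-1/2})$. Almost all nodes then inherit the limit law of the sample median, with the same variance.

**Remark** (Optimality). For $d\le1$, all components have $o(m)$ nodes with high probability, so no algorithm has error $O_p(m^{-1/2})$ for a Gaussian mean. In $T$ rounds a node hears from at most $\sum_{t\le T}d^t$ nodes in expectation, so $\Omega(\log m/\log d)$ rounds are necessary. The term $\alpha$ is necessary even with a server.

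**Remark** (The ordinary median fails). Suppose each node instead takes the median over itself and all its neighbors. Two adjacent nonfaulty nodes of degree two then never leave the interval spanned by their own inputs. At every fixed $d>1$, such pairs form a positive fraction of the giant component. The conclusion of Theorem 1 is therefore false for that rule, even when $b=0$.

## 4 Sparse M-estimation

### 4.1 Problem formulation

Each nonfaulty node has $n$ i.i.d. samples from a common law, independent of the network and the coins. The target $\boldsymbol\theta^*$ minimizes $F(\boldsymbol\theta)=\mathbb E f(\boldsymbol\theta;\boldsymbol Z)$ over $\mathbb R^p$.

**Assumption 3** (Loss). $F$ is $L_F$-smooth and $\lambda_F$-strongly convex. The vector $\boldsymbol\theta^*$ has at most $s$ nonzero entries and lies in a closed convex set $\Theta$.

**Assumption 4** (Gradients). For $\boldsymbol\theta\in\Theta$, the gradient $\nabla f(\boldsymbol\theta;\boldsymbol Z)$ has mean $\nabla F(\boldsymbol\theta)$. Each coordinate has variance at most $V^2$ and standardized absolute third central moment at most $S$, where $S\ge1$.

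**Assumption 5** (Unused samples). Byzantine messages do not depend on samples reserved for later iterations.

### 4.2 Proximal NBM method

For $K$ iterations and a constant $C_2$, put $R=\lceil2\log(mpK)\rceil$ and

$$n_k=\Big\lfloor\frac{n}{2R(K-k+1)^2}\Big\rfloor,\qquad \lambda_k=\frac{C_2V}{\sqrt{n_k}}\Big(\alpha+\frac1{\sqrt m}+\frac S{\sqrt{n_k}}\Big).$$

Then $R\sum_kn_k\le n$. Here and in Theorem 2, $\alpha$ may be replaced by a known upper bound.

**Algorithm 2** Proximal NBM

**Input:** a common starting point $\boldsymbol\theta^0\in\Theta$, $T=\lceil C_2\log m/\log d\rceil$, and a number $T'$ of agreement rounds.

For $k=1,\dots,K$, each nonfaulty node $j$ performs three steps.

1. **Aggregation.** Compute the mean gradient at $\boldsymbol\theta_j^{k-1}$ on each of $R$ fresh batches of size $n_k$. Run NBM on every coordinate of every batch, always with the same coins. Let $\boldsymbol G_j$ be the coordinate-wise median of the nonempty outputs, or $0$ if there are none.
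2. **Agreement.** For $T'$ rounds, replace $\boldsymbol G_j$ by the coordinate-wise trimmed mean of the neighbors' values. Trim $\lfloor|\partial j|/3\rfloor$ values from each side, and read missing values as $0$.
3. **Optimization.** Set
$$\boldsymbol\theta_j^k=\arg\min_{\boldsymbol\theta\in\Theta}\Big\{\boldsymbol G_j^\top\boldsymbol\theta+\lambda_k\|\boldsymbol\theta\|_1+\tfrac{L_F}2\|\boldsymbol\theta-\boldsymbol\theta_j^{k-1}\|_2^2\Big\}.$$

**Theorem 2** (Linear convergence with pooled data). *Let Assumptions 1 and 3–5 hold. Fix $\varepsilon\in(0,1/100]$ and $d_0>1$. There are constants $C_0,C_2,C,\alpha_1>0$, depending only on $(\varepsilon,d_0)$, with the following property. Let $m$ be large, $d\le m^{1/5}$, $n\ge100RK^2S^2$ and $\rho=1-\lambda_F/L_F$. Suppose that either*

*(a) $d\ge C_0\log m$, $\alpha\le1/4$ and $T'=\lceil C_2R^2\rceil$; or*

*(b) $d\ge d_0$, $\alpha\le\alpha_1$, $K=1$ and $T'=0$.*

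*Then, with probability at least $1-\varepsilon$,*

$$\|\boldsymbol\theta_j^K-\boldsymbol\theta^*\|_2\le\rho^K\|\boldsymbol\theta^0-\boldsymbol\theta^*\|_2+\frac{CV}{L_F(1-\rho)^3}\sqrt{\frac{sR}n}\Big(\frac1{\sqrt m}+\alpha+S\sqrt{\frac Rn}\Big). \tag{2}$$

*This holds at every nonfaulty node in case (a), and at no fewer than $(\zeta-\varepsilon)m$ nonfaulty nodes in case (b).*

**Remark.** If $mK$ is at most polynomial in $p$, the first statistical term is the centralized rate $\sqrt{s\log p/(nm)}$. It dominates the other two when $b=O(\sqrt m)$ and $n\gtrsim S^2m\log p$. We do not claim that those two terms are minimax. No relation between $d$ and $p$ is needed. For least squares with isotropic covariates we have $\rho=0$, so case (b) gives this rate at every constant degree $d>1$.

## 5 Conclusion

On a sparse Erdős–Rényi network with independently placed faults, local medians attain the server's rate at every constant degree that produces a giant component. The only substantial change to the usual rule is to omit the recipient's own message. Three questions remain open here: faults placed after the network is seen, networks with geometric structure, and asynchronous communication.

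## A Technical lemmas

In Sections A.1–A.3 we assume $1<d_0\le d\le m^{1/5}$, $\alpha<1/2$ and $m$ large. Constants there depend only on $d_0$.

### A.1 Reduction to signs

Fix a level $\ell$. Encode a message as $+1$ if it is $\ge\ell$, as $-1$ if it is $<\ell$, and as $0$ if it is empty. Then $\mathrm{Med}_\omega$ becomes

$$\phi_\omega(\mathbf y)=\begin{cases}0,&\mathbf y=\mathbf 0,\\ \operatorname{sign}\big(\sum_iy_i+\omega/2\big),&\text{otherwise.}\end{cases}$$

A *system* is a graph whose nodes carry coins and are either active or stubborn. An *active* node has an input $\sigma_j=\pm1$ and runs Algorithm 1 with $\phi$. A *stubborn* node sends $-1$ on every link in every round. The *reading* of any node in round $t\ge1$ is $\phi_\omega$, with its own coin, applied to all messages it received in round $t-1$.

**Lemma 1.** *The map $\phi_\omega$ is nondecreasing in each entry, and $\phi_{-\omega}(-\mathbf y)=-\phi_\omega(\mathbf y)$. Consequently, no message or reading increases when an input is lowered, a node of arbitrary behavior is made stubborn, or a stubborn node is added.*

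*Proof.* Let $\mathbf y\le\mathbf y'$ be distinct. If both are nonzero, compare their sums. If $\mathbf y=\mathbf 0$, then $\phi_\omega(\mathbf y')=1$. If $\mathbf y'=\mathbf 0$, then $\phi_\omega(\mathbf y)=-1$. The symmetry is immediate. The consequences follow by induction on the round, regarding an absent link as carrying $0$. ∎

### A.2 The tree recursion

Let $M_N(u)$ be the mean of $\phi_\omega$ on $N$ independent signs of mean $u$, with a fair coin. Let $\mu_N=M_N'(0)$. This equals the mean absolute value of a sum of $N$ fair signs. We use the elementary identities

$$M_{2k+1}=M_{2k+2},\qquad M_{2k+1}'(u)=\mu_{2k+1}(1-u^2)^k.$$

Thus $M_N$ is odd, and for $N\ge1$ it is increasing and concave on $[0,1]$. On that interval it is also nondecreasing in $N$. Moreover, $\sqrt{N/2}\le\mu_N\le\sqrt N$, and $\mu_N/N$ is nonincreasing by Jensen's inequality.

Let $N_*$ have the law $\mathrm{Poi}(d\zeta)$ conditioned to be positive. Define

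$$g(u)=\mathbb E M_{N_*}(u),\qquad \gamma=g'(0).$$

**Lemma 2.** *We have $\gamma\ge1+c$ and $c\sqrt d\le\gamma<\sqrt d$. For $0<u\le1$,*

$$\frac1{g(u)}\le\frac1{\gamma u}+C,\qquad 1-g(u)\le2e^{-d\zeta u^2/3}. \tag{3}$$

*For each fixed $c_*\in(0,1)$ there is $c'=c'(d_0,c_*)>0$ such that $1-g(u)\le e^{-c'd}(1-u)$ on $[c_*,1]$.*

*Proof.* We have $\mathbb EN_*=d$, $\mathbb EN_*^2\le2d^2$ and $\mathbb P(N_*\ge3)\ge c$. Also $\mu_1=\mu_2=1$, and $\mu_N\ge3/2$ for $N\ge3$. These facts give the bounds on $\gamma$.

Since $M_N(u)\ge\mu_N(u-Nu^3/6)$, we get $g(u)\ge\gamma u(1-C\gamma^2u^2)$. This proves the first bound in (3) when $\gamma u\le c$. For larger $u$, monotonicity gives $g(u)\ge c$, which suffices. Hoeffding's inequality gives $1-M_N(u)\le2e^{-Nu^2/2}$, and averaging proves the second bound.

By concavity, $1-g(u)\le\kappa(1-u)$ on $[c_*,1]$, where $\kappa=(1-g(c_*))/(1-c_*)$. The ratio $\kappa$ is bounded away from $1$, because $M_3(c_*)>c_*$ and $\mathbb P(N_*\ge3)\ge c$. By (3) it is also exponentially small in $d$. ∎

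Let $v_0=1$ and $v_{t+1}=1-e^{-dv_t}$, so that $v_t\downarrow\zeta$. For masses $x,y\ge0$ of $+1$ and $-1$ messages, define the *score*

$$\mathrm{sc}_t(x,y)=\min\{2x-v_t,\ v_t-2y\}\le v_t.$$

Consider a list with $\mathrm{Poi}(dx)$ entries $+1$ and, independently, $\mathrm{Poi}(dy)$ entries $-1$. Let $Q^\pm(x,y)$ be the probability that $\phi_\omega$, with a fair coin, equals $\pm1$ on this list.

**Lemma 3.** *Let $z=\mathrm{sc}_t(x,y)$ and $z'=\mathrm{sc}_{t+1}(Q^+(x,y),Q^-(x,y))$. If $z\ge0$, then $z'\ge v_{t+1}g(z/v_t)$. If $z<0$, then $z'\ge\gamma z$.*

*Proof.* First let $z\ge-v_t$. By Lemma 1, replacing $(x,y)$ with $((v_t+z)/2,(v_t-z)/2)$ can only lower $z'$. After this replacement $Q^++Q^-=v_{t+1}$. Hence $z'\ge\mathbb EM_N(z/v_t)$, where $N\sim\mathrm{Poi}(dv_t)$.

For $z\ge0$, the claim follows because $N$ conditioned to be positive stochastically dominates $N_*$.

For $z<0$, oddness and concavity give $z'\ge z\,\mathbb E\mu_N/v_t$. The quantity $\mathbb E\mu_N/v_t=d\,\mathbb E[\mu_{N+1}/(N+1)]$ is nonincreasing in $v_t$ and equals $\gamma$ at $\zeta$. So $z'\ge\gamma z$.

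Now let $z<-v_t$. Then $2Q^+-v_{t+1}\ge-v_t>z$. Put $\bar y=(v_t-z)/2$, so that $y\le\bar y$ and $\bar y>v_t$. Concavity gives $Q^-\le1-e^{-d\bar y}\le\bar y\,v_{t+1}/v_t$. Therefore $v_{t+1}-2Q^-\ge z$. Altogether $z'\ge z\ge\gamma z$. ∎

### A.3 A random number of stubborn nodes

Let $(\sigma_1,\dots,\sigma_h)$ be a uniformly random arrangement of $h_+$ plus signs and $h-h_+$ minus signs.

For integers $a,a'\ge0$, let $\mathcal S(a,a')$ be the system with active nodes $1,\dots,\max(h-a,0)$ and with $b+a+a'$ stubborn nodes. Its links are independent with probability $q$, and its coins are independent and fair. Thus $\mathcal S(0,0)$ is the real network with all Byzantine nodes stubborn. Increasing $a$ turns nonfaulty nodes into stubborn ones, and increasing $a'$ adds fictitious stubborn nodes.

A *probe* is one further stubborn node, with its own coin and its own independent links. Let $\psi_t(a,a')$ be the mean reading in round $t\ge1$ of a probe attached to $\mathcal S(a,a')$. By Lemma 1, $\psi_t$ is nonincreasing in both arguments.

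Put $w=d^{-1/6}\sqrt m$, so that

$$m^{7/15}\le w\le\sqrt m,\qquad d^2/w\le m^{-1/15}. \tag{4}$$

Let $A$ and $A'$ be independent of each other and of everything else. Each takes the value $a\ge0$ with probability proportional to $(1+1/w)^{-a}$, and so has mean $w$. Define

$$\Gamma_t=\mathbb E[\psi_t(0,0)-\psi_t(A,A')]\in[0,2],\qquad\Gamma_0=0.$$

**Lemma 4.** *For integers $r,r'\ge0$,*

$$\mathbb E[\psi_t(A,A')-\psi_t(A+r,A'+r')]\le\big((1+1/w)^{r+r'}-1\big)\Gamma_t.$$

*Proof.* The law of $(A+r,A'+r')$ has density at most $(1+1/w)^{r+r'}$ with respect to the law of $(A,A')$. Apply this to the nonnegative function $\psi_t(0,0)-\psi_t(\cdot,\cdot)$, and subtract $\Gamma_t$. ∎

From now on we work in the random system $\mathcal S=\mathcal S(A,A'+2)$, and we put $W=(A+A'+2)/m$. Conditioning on $\mathcal S$ includes $A$, $A'$, the links, the inputs and the coins. We use the following quantities.

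- For an active node $j$ and $t\ge1$, $Z_j^t$ is the reading of $j$ in round $t$ when $j$ itself is made stubborn. We set $Z_j^0=\sigma_j$.
- $\widehat P_t^\pm$ is the fraction of active nodes with $Z_j^t=\pm1$. It is $0$ if there are no active nodes.
- $P_t^\pm$ is the probability, given $\mathcal S$, that a probe reads $\pm1$ in round $t$. We put $\chi_t=\max_\pm|\widehat P_t^\pm-P_t^\pm|$.
- $mX_t$ is the number of active nodes with $Z_j^t=+1$. Likewise, $mY_t$ is the number with $Z_j^t=-1$, plus the number of stubborn nodes.

Let $z_t=\mathrm{sc}_t(X_t,Y_t)$ and $\tilde z_t=\mathrm{sc}_t(P_t^+,P_t^-)$. We have $X_t\ge\widehat P_t^+-\alpha-W$ and $Y_t\le\widehat P_t^-+\alpha+W$. Together with a direct count at $t=0$, this gives

$$z_0\ge\frac{2h_+-m}m-2W,\qquad z_t\ge\tilde z_t-2(\alpha+W+\chi_t)\quad(t\ge1). \tag{5}$$

**Lemma 5.** *For $t\ge1$,*

$$\mathbb E\chi_t\le C\big(\sqrt{\Gamma_t/w}+m^{-1/2}\big). \tag{6}$$

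*For $t\ge0$, there is a random variable $\xi_{t+1}\ge0$, determined by $\mathcal S$, such that*

$$\tilde z_{t+1}\ge\mathrm{sc}_{t+1}\big(Q^+(X_t,Y_t),Q^-(X_t,Y_t)\big)-2\xi_{t+1},\qquad \mathbb E\xi_{t+1}\le Cm^{-1/15}\Gamma_t+2q. \tag{7}$$

*Proof of (6).* Condition on $A=a\le h/2$ and $A'=a'$. Put $D=\psi_t(a,a')-\psi_t(a+2,a'+2)$. Fix one sign, write $P$ and $\widehat P$ for the corresponding quantities, and let $I_j$ indicate that $Z_j^t$ has that sign. The active nodes are exchangeable, so

$$\mathbb E(\widehat P-P)^2\le2/h+\big|\mathbb E(I_1-P)(I_2-P)\big|.$$

Delete nodes $1$ and $2$ to obtain a system $\mathcal S'$. Up to relabeling, it has the law of $\mathcal S(a+2,a')$. Let $P'$ be its probe probability. For $j=1,2$, let $I_j'$ be the indicator obtained by attaching $j$ alone to $\mathcal S'$ as a probe, with its own links and coin. Given $\mathcal S'$, the variables $I_1'$ and $I_2'$ are independent with mean $P'$. Hence $\mathbb E(I_1'-P')(I_2'-P')=0$.

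If two integer-valued readings $Z,Z'$ both dominate a third reading $Z''$, then

$$\mathbb P(Z\ne Z')\le\mathbb E(Z-Z'')+\mathbb E(Z'-Z'').$$

Apply this to node $1$ as a probe, with node $2$ respectively active, absent and stubborn. We get

$$\mathbb E|I_1-I_1'|\le\psi_t(a+1,a'+1)+\psi_t(a+2,a')-2\psi_t(a+2,a'+1)\le2D.$$

Apply it again to a fresh probe, with nodes $1$ and $2$ both active, both absent and both stubborn. We get

$$\mathbb E|P-P'|\le\psi_t(a,a'+2)+\psi_t(a+2,a')-2\psi_t(a+2,a'+2)\le2D.$$

Therefore $\mathbb E(\widehat P-P)^2\le2/h+8D$. By Lemma 4, the average of $D$ over $(A,A')$ is at most $C\Gamma_t/w$. Finally, $\mathbb P(A>h/2)\le e^{-c\sqrt m}$. This proves (6).

*Proof of (7).* Attach a probe $o$, and let $J$ be its set of active neighbors. For $j\in J$ and $t\ge1$, let $\widetilde Z_j$ be the reading of $j$ in round $t$ in $\mathcal S$ when all of $J$ is made stubborn. Then $\widetilde Z_j\le Z_j^t$.

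The message from $j$ to $o$ in round $t$ is at least $\widetilde Z_j$. Indeed, this message does not use the message from $o$ to $j$. Making $J$ stubborn can only lower the other messages entering $j$. Once $J$ is stubborn, $o$ has no active neighbor and affects none of those messages.

Let $\mathcal E$ be the event that $\widetilde Z_j=Z_j^t$ for all $j\in J$. For $t=0$ the message is exactly $Z_j^0$, and we take $\mathcal E$ to be the sure event. On $\mathcal E$, the probe's reading in round $t+1$ dominates $\phi_\omega$ applied to the values $Z_j^t$, $j\in J$, together with a $-1$ for each stubborn neighbor.

Given $\mathcal S$, the numbers of $+1$ and $-1$ entries in this list are independent, with laws $\mathrm{Bin}(mX_t,q)$ and $\mathrm{Bin}(mY_t,q)$. The total variation distance between $\mathrm{Bin}(N,q)$ and $\mathrm{Poi}(Nq)$ is at most $q$ [Barbour & Hall, 1984]. So the first inequality in (7) holds with

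$$\xi_{t+1}=\mathbb P(\mathcal E^c\mid\mathcal S)+2q.$$

Given $A=a$, $A'=a'$ and $|J|=r\ge1$, the set $J$ is uniform and independent of the rest of $\mathcal S$. Viewing each $j\in J$ as a probe, we obtain

$$\mathbb P(\mathcal E^c\mid a,a',r)\le r\big[\psi_t(a+1,a'+1)-\psi_t(a+r,a'+1)\big]\le r\big[\psi_t(a,a')-\psi_t(a+r,a'+1)\big].$$

The last expression is nondecreasing in $r$. We may therefore replace $|J|$ by a variable $N\sim\mathrm{Bin}(m,q)$ that is independent of $(A,A')$. Since $d\le w$, Lemma 4 gives

$$\mathbb P(\mathcal E^c)\le\Gamma_t\,\mathbb E\Big[N\big((1+1/w)^{N+1}-1\big)\Big]\le C\Gamma_td^2/w.$$

Now use (4). ∎

Lemma 5 bounds the errors in terms of $\Gamma_t$. The next lemma bounds $\Gamma_t$ in terms of those errors, which closes the argument.

**Lemma 6.** *Let $\nu=|2h_+-m|/m+\alpha+m^{-1/2}$. For $t\le\log^2m$, we have $\Gamma_t\le C\min\{1,\gamma^t\nu\}$.*

*Proof.* Use the superscript $\flat$ for the construction with inputs $-\sigma$. All the preceding statements apply to it as well.

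If the stubborn nodes and the probe sent $+1$ instead of $-1$, the probe's reading could only increase. Negating all inputs, coins and messages in that process gives the $\flat$ system. Hence

$$\psi_t(0,0)\le-\psi_t^\flat(0,0)\le-\mathbb E\psi_t^\flat(A,A'+2).$$

Also $\mathbb E\psi_t(A,A'+2)=\mathbb E(P_t^+-P_t^-)\ge\mathbb E\tilde z_t$, and the same holds for $\flat$. Put $H_t=\max\{\mathbb E(\tilde z_t)_-,\mathbb E(\tilde z_t^\flat)_-\}$. We conclude that $\Gamma_t\le2H_t$ and, symmetrically, $\Gamma_t^\flat\le2H_t$.

Lemma 3 and (7) give $(\tilde z_{t+1})_-\le\gamma(z_t)_-+2\xi_{t+1}$ in both systems. Both $\mathbb EW$ and $q$ are at most $C\nu$. So (5), (6) and (7) give $H_1\le C\gamma\nu$ and

$$H_{t+1}\le\gamma H_t+C\gamma\big(\nu+\sqrt{H_t/w}\big)+Cm^{-1/15}H_t.$$

Let $y_t=H_t/(\gamma^t\nu)$. Since $\gamma\nu w\ge\gamma d^{-1/6}\ge c$, it follows that

$$1+y_{t+1}\le(1+y_t)\big(1+C\gamma^{-(t-1)/2}+Cm^{-1/15}\big).$$

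The product of these factors over $t\le\log^2m$ is bounded, because $\gamma\ge1+c$. Thus $y_t\le C$. Together with $\Gamma_t\le2$, this proves the lemma. ∎

### A.4 Agreement at logarithmic degree

**Lemma 7.** *Let $\alpha\le1/4$ and $d\ge C_0\log m$, where $C_0$ is a large absolute constant. Put $L=\lceil\log_2m\rceil+1$. With probability $1-o(1)$, the following holds in each coordinate of Step 2 of Algorithm 2, for all initial values and all attacks. If all but $m/100$ nonfaulty values lie in an interval, then all of them lie in it from round $L$ on. Every further $L$ rounds multiply their range by at most $24/25$.*

*Proof.* By Chernoff's bound, with probability $1-o(1)$ all degrees lie in $(1\pm0.001)d$ and every node has at most $0.26d$ Byzantine neighbors. With probability $1-o(1)$, the adjacency matrix is also within $C\sqrt d$ of $q\mathbf 1\mathbf 1^\top$ in operator norm [Lei & Rinaldo, 2015, Theorem 5.2]. Hence, for every set $U$ of nodes, at most $C|U|/d\le|U|/100$ nodes $j$ satisfy

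$$\big||\partial j\cap U|-q|U|\big|\ge d/100.$$

Each node trims between $0.33d$ and $0.334d$ values from each side, and keeps at most $0.34d$.

Let $U$ be the set of nonfaulty nodes whose value is below a given level, and suppose $|U|\le m/100$. All but $|U|/100$ nodes receive at most $0.28d$ values below that level, and they trim all of these. So $U$ is empty within $L-1$ rounds and stays empty. The same holds for upper levels, which proves the first claim.

Now rescale the nonfaulty values to $[0,1]$. By symmetry, assume that at least $h/2\ge3m/8$ of them are $\ge1/2$. All but $m/100$ nodes receive at least $0.365d$ such values, and so keep at least $0.03d$ values $\ge1/2$. All values they keep are nonnegative, so their new value is at least $1/25$. Apply the previous paragraph at the level $1/25$. ∎

## B Proof of theorems

### B.1 Proof of Theorem 1

We prove a one-sided statement, which is also used for Theorem 2.

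**Proposition 1.** *In the setting of Theorem 1, suppose that at least $(m+\Delta)/2$ nonfaulty nodes have input sign $+1$. Make all Byzantine nodes stubborn, and let $E=C(e^{-cd}b+m^{19/20})$. With probability at least $1-\eta/2$, at least $\zeta h-E$ nonfaulty nodes read $+1$ in round $T$, and at most $E$ read $-1$.*

*Proof.* By Lemma 1 we may assume $h_+=\lceil(m+\Delta)/2\rceil$. The law of the network is invariant under relabeling, so we may arrange the signs at random, as in Section A.3. Take $C_1\ge1$ and put $\delta=\Delta/m\le1$. Then

$$\alpha+m^{-1/2}=d^{1/6}\delta/C_1,\qquad\nu\le4d^{1/6}\delta.$$

The constants $c,C$ below do not depend on $C_1$.

**Bounding the errors.** Define

$$u_t=\frac{z_t}{v_t}\le1,\qquad\beta=\frac{2\alpha}\zeta,\qquad e_0=2W,\qquad e_t=\frac2\zeta(W+\chi_t+\xi_t)\quad(t\ge1).$$

By (5), (7) and Lemma 3,

$$u_0\ge\delta-e_0,\qquad u_{t+1}\ge g(u_t)-\beta-e_{t+1}\quad\text{whenever }u_t\ge0. \tag{8}$$

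Let $\Xi=e_0+\sum_{t=1}^T\gamma^{-t}(\beta+e_t)$. Lemmas 5 and 6 and the bound $\gamma\ge c\sqrt d$ give

$$\mathbb E\,\Xi\le C\Big(\frac wm+\frac{\alpha+m^{-1/2}}\gamma+\sqrt{\frac\nu{\gamma w}}+\frac{Tm^{-1/15}\nu}\gamma\Big)\le C\delta\big(C_1^{-1/2}+Tm^{-1/15}\big).$$

Using only $\Gamma_t\le2$ and (4), we also have $\sum_{t=0}^T\mathbb Ee_t\le CTm^{-1/15}$.

Fix a small constant $c_0>0$. Choose $C_1$ large, and then $m$ large. By Markov's inequality, with probability at least $1-\eta/2$,

$$\Xi\le c_0\delta,\qquad\max_{0\le t\le T}e_t\le m^{-1/20}. \tag{9}$$

The rest of the argument is deterministic on this event.

**Growth when $d_0$ is given.** Let $a_0=\delta$ and $a_{t+1}=g(a_t)$. Iterating (3) gives

$$1/a_t\le1/(\gamma^t\delta)+C.$$

Let $\tau$ be the first $t$ with $\gamma^t\delta\ge1$. Since $\delta\ge1/m$ and $\log\gamma\ge c\log d$, we have $\tau\le C\log m/\log d$.

Concavity gives $g(ra)\ge rg(a)$ for $r\in[0,1]$. Induction in (8) therefore gives $u_t\ge r_ta_t$ as long as $r_t\ge0$, where

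$$r_t=1-\frac{e_0}\delta-\sum_{i=1}^t\frac{\beta+e_i}{a_i}.$$

For $i<\tau$ we have $1/a_i\le C/(\gamma^i\delta)$, and $1/a_\tau\le C$. Hence

$$r_\tau\ge1-C(\Xi/\delta+\beta+e_\tau)\ge1/2,$$

provided that $c_0$ and $\alpha_0$ are small in terms of $d_0$. Thus $u_\tau\ge c_*$ for a constant $c_*=c_*(d_0)\in(0,1)$.

Let $\kappa=e^{-c'd}$ be the factor from Lemma 2. Decreasing $\alpha_0$ if necessary, we ensure that

$$\beta+m^{-1/20}\le(1-\kappa)(1-c_*). \tag{10}$$

**Growth when $\alpha_0<1/2$ is given.** Let $\bar\alpha$ be the fraction just obtained for $d_0=2$. The preceding case covers $\alpha\le\bar\alpha$.

For $\bar\alpha<\alpha\le\alpha_0$, we have $u_0\ge\delta/2\ge\bar\alpha d^{-1/6}/2$. By (3), $g(u_0)\to1$ as $d\to\infty$. Put $c_*=1/2-\alpha_0$. Then $\beta\le(1-2c_*)/\zeta$, while $\zeta\to1$ and $\kappa\to0$. For $d_0$ large enough, (8) gives $u_1\ge c_*$, and (10) holds. In this case we take $\tau=1$.

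**Contraction.** By Lemma 2, (8) and (10), for $\tau\le t<T$ we have $u_t\ge c_*$ and

$$1-u_{t+1}\le\kappa(1-u_t)+\beta+m^{-1/20}.$$

If $C_1$ in (1) is large enough, then $T>\tau$ and $\kappa^{T-\tau}\le1/m$. Consequently

$$\epsilon:=1-g(u_{T-1})\le\frac1m+\frac{\kappa(\beta+m^{-1/20})}{1-\kappa}.$$

By (7) and Lemma 3, $\tilde z_T\ge v_T(1-\epsilon)-2\xi_T$. This gives $P_T^+\ge\zeta-\epsilon-\xi_T$ and $P_T^-\le\epsilon+\xi_T$.

On the event (9) we have $A<h$. The system $\mathcal S$ is then obtained from the real network by making $A$ more nodes stubborn and adding $A'+2$ stubborn nodes. By Lemma 1, each active node $j$ of $\mathcal S$ has real reading at least $Z_j^T$. The number of nonfaulty nodes that read $+1$ is therefore at least

$$(h-A)\widehat P_T^+\ge\zeta h-m(\epsilon+e_T).$$

The number that read $-1$ is at most $A+h\widehat P_T^-\le m(\epsilon+e_T)$. Finally, $m(\epsilon+e_T)\le E$. ∎

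To prove Theorem 1, let $I=[\ell,r]$. Apply Proposition 1 at the level $\ell$. By Lemma 1, at least $\zeta h-E$ nodes have a nonempty output $\ge\ell$ under every attack.

Apply it again with all inputs and coins negated, at the level $-r$. Outside a set of at most $E$ nodes, no attack produces an output $>r$. Both conclusions hold together with probability at least $1-\eta$. This leaves at least $\zeta h-2E$ nodes as claimed. ∎

### B.2 Proof of Theorem 2

Constants here depend on $(\varepsilon,d_0)$.

**Reliable nodes.** Use Proposition 1 with $\eta=\varepsilon^2/10^4$. In case (a), take $\alpha_0=1/4$. In case (b), use the given $d_0$. Put

$$\pi=\frac{m+\Delta}{2h}+\frac1{\sqrt{\eta h}}.$$

For large $m$, and small $\alpha_1$ in case (b), we have $\pi\le0.7$, $\pi-1/2\le C(\alpha+m^{-1/2})$ and $E\le\eta m$.

Give the nonfaulty nodes independent signs, each equal to $+1$ with probability $\pi$. By Chebyshev's inequality, the hypothesis of Proposition 1 fails with probability at most $\eta$.

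Let $U$ be the set of nonfaulty nodes whose reading in round $T$ is nonzero when $\mathcal B$ is stubborn. This set depends only on the network and $\mathcal B$. With probability at least $1-2\eta$, we have $|U|\ge\zeta h-\eta m$. The expected number of nonfaulty nodes that read $-1$ is at most $3\eta m$.

Call $j\in U$ *reliable* if, given the network and the coins, it reads $-1$ with probability at most $1/100$, and the same holds with the coins negated. By Markov's inequality, the expected number of unreliable nodes in $U$ is at most $600\eta m$. So with probability at least $1-\varepsilon/2$ there are at least $\zeta h-\varepsilon m/2$ reliable nodes.

In case (b) this number is at least $(\zeta-\varepsilon)m$, once $\alpha_1\le\varepsilon/2$. In case (a) we have $\zeta\to1$, so all but $m/100$ nonfaulty nodes are reliable. Fix a network and coins with these properties. In case (a), require also the event of Lemma 7.

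**Gradient accuracy.** Put $\tau_k=\lambda_k/3$, and note that $\tau_K\le\tau_k\le2K^2\tau_K$. We maintain by induction that, for all nonfaulty $i$ and $j$,

$$L_F\|\boldsymbol\theta_i^{k-1}-\boldsymbol\theta_j^{k-1}\|_2\le\tfrac{k-1}K\tau_K. \tag{11}$$

This holds for $k=1$.

Condition on everything before iteration $k$. By Assumption 5, the new batches are independent of the current iterates. Fix a nonfaulty node $j_0$ and a coordinate. Let $I$ be the interval of radius $2\tau_k$ around that coordinate of $\nabla F(\boldsymbol\theta_{j_0}^{k-1})$. By (11), the mean of every nonfaulty input lies within $\tau_k$ of the center of $I$.

The Berry–Esseen inequality bounds the error of the normal approximation to a standardized batch mean by $S/(2\sqrt{n_k})$. The sample-size condition gives $n_k\ge25S^2$, so

$$x:=4(\pi-1/2)+2S/\sqrt{n_k}\le1.2.$$

On $[0,1.2]$, the standard normal distribution function at $x$ is at least $1/2+x/4$. For $C_2$ large we have $\tau_k\ge xV/\sqrt{n_k}$. Hence each nonfaulty input is at least the left endpoint of $I$ with probability at least $\pi$. The same bound holds for being at most the right endpoint.

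These inputs are independent across nodes. By Lemma 1 and stochastic domination, a given run of NBM at a reliable node returns a value in $I$ under every attack, except with probability $2/100$.

The $R$ runs use independent batches. At least half of them fail with probability at most $2^R(0.02)^{R/2}\le e^{-R}$. A union bound over nodes, coordinates and iterations costs $mpKe^{-R}=o(1)$. Outside this event, every reliable node finishes Step 1 with a value in $I$.

In case (a), Lemma 7 extends this to all nonfaulty nodes in Step 2. Since $T'\ge C_2R^2$, for $C_2$ large it also gives

$$\|\boldsymbol G_i-\boldsymbol G_j\|_2\le4\sqrt p\,\tau_k(24/25)^{\lfloor T'/L\rfloor-1}\le\tau_K/K.$$

Step 3 applies one nonexpansive map, the same at all nodes, to $\boldsymbol\theta_j^{k-1}-\boldsymbol G_j/L_F$. So (11) holds for $k+1$. In case (b) there is only one iteration.

In both cases, at every node covered by the theorem,

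$$\|\boldsymbol G_j-\nabla F(\boldsymbol\theta_j^{k-1})\|_\infty\le3\tau_k=\lambda_k. \tag{12}$$

**Optimization.** Let $\Pi$ be the proximal map of $\lambda_k\|\cdot\|_1/L_F$ restricted to $\Theta$. Put $\boldsymbol e=\boldsymbol G_j-\nabla F(\boldsymbol\theta_j^{k-1})$.

Define $\boldsymbol z$ to be $\operatorname{sign}(\boldsymbol\theta^*)$ on the support of $\boldsymbol\theta^*$, and $-\boldsymbol e/\lambda_k$ elsewhere. By (12), $\boldsymbol z$ is a subgradient of $\|\cdot\|_1$ at $\boldsymbol\theta^*$. Hence $\boldsymbol\theta^*=\Pi(\boldsymbol\theta^*+\lambda_k\boldsymbol z/L_F)$.

The map $\Pi$ is nonexpansive. The map $\boldsymbol\theta\mapsto\boldsymbol\theta-\nabla F(\boldsymbol\theta)/L_F$ is $\rho$-Lipschitz and fixes $\boldsymbol\theta^*$. Therefore

$$\|\boldsymbol\theta_j^k-\boldsymbol\theta^*\|_2\le\rho\|\boldsymbol\theta_j^{k-1}-\boldsymbol\theta^*\|_2+\frac{\|\boldsymbol e+\lambda_k\boldsymbol z\|_2}{L_F}\le\rho\|\boldsymbol\theta_j^{k-1}-\boldsymbol\theta^*\|_2+\frac{2\sqrt s\,\lambda_k}{L_F}.$$

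Since $n_k\ge n/(4R(K-k+1)^2)$,

$$\lambda_k\le CV(K-k+1)^2\sqrt{R/n}\,\big(m^{-1/2}+\alpha+S\sqrt{R/n}\big).$$

Summing the recursion and using $\sum_{i\ge0}(i+1)^2\rho^i\le2(1-\rho)^{-3}$ proves (2). ∎
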